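# Asymptotically Optimal Real-time Scheduling of Machine Busy Times, with Few Large Demands or a Little Slack

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs with release times and due dates are to be run non-preemptively on machines of bounded capacity, each job in one of several (processing time, demand) configurations. The goal is to minimize the total time that the machines are busy. Khandekar, Schieber, Shachnai and Tamir gave a 5-approximation, and observed that a ratio below 3/2 is NP-hard already for instances that need two or three machines. We ask whether the problem, like bin packing, can be solved almost optimally when many machines are needed.

Let $T$ be the length of the union of the job windows. For every fixed $\varepsilon>0$ we give a polynomial-time algorithm with busy time $(1+\varepsilon)\mathrm{OPT}+O(T)$, provided that the demands above a small threshold, which depends on $\varepsilon$, take a bounded number of values. Windows, processing times and smaller demands are unrestricted.

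For arbitrary demands the same bound holds if the machines are larger by a factor $1+\varepsilon$. It also holds on the original machines, with an extra logarithmic factor in the additive term, if a job may be late by an $\varepsilon$ fraction of its length. Some such condition is necessary: with arbitrary demands and no slack, no such scheme exists unless P = NP, even for interval jobs.

## 1 Introduction

Much of the cost of a computing cluster is paid for keeping machines switched on, whatever their load. The following model of this situation is due to Khandekar et al. [13].

The input is a set $\mathcal J$ of $n$ jobs and a capacity $g$. Job $J$ has a *window* $I(J)=[r(J),d(J))$ and a list of *configurations* $(p_i(J),R_i(J))$, with processing time $0<p_i(J)\le d(J)-r(J)$ and demand $0<R_i(J)\le g$. A schedule selects for each job a configuration $i$, a machine, and an interval of length $p_i(J)$ in $I(J)$. The demands running on a machine at any one time must sum to at most $g$. The number of machines is unlimited.

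A machine is *busy* while it runs at least one job. The cost of a schedule is the sum of the busy times, and OPT is the minimum cost. Jobs with several configurations are *moldable*. A job with a single configuration that fills its window is an *interval job*.

When all jobs are interval jobs with the same window, this is bin packing, so no ratio below $3/2$ is possible unless P = NP. For bin packing that barrier concerns only small instances: one can pack into $(1+\varepsilon)\mathrm{OPT}+O(1)$ bins [7]. To state the analogous goal here, define the *horizon*

$$T=\mathtt{len}\Big(\bigcup_{J\in\mathcal J} I(J)\Big).$$

Then $\mathrm{OPT}/T$ is the average number of machines that an optimal schedule keeps busy. An *asymptotic approximation scheme* finds, for each fixed $\varepsilon>0$ and in polynomial time, a schedule of cost $(1+\varepsilon)\mathrm{OPT}+O(T)$. The additive term amounts to a constant number of extra machines on average.

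### 1.1 Applications

**Virtual machine placement.** Cloud providers sell virtual machines in a short catalogue of sizes, and the average number of active servers is in the thousands [3]. Batch work comes with a deadline and can often run on a small machine for a long time or on a large one briefly. This gives moldable jobs, few distinct demands, and $\mathrm{OPT}\gg T$.

**Optical networks and power generation.** In traffic grooming on a line, a machine is a wavelength and the demands are a few standard transmission rates [8, 13]. In the unit commitment model of [13], a machine is a generator and the jobs are blocks of future demand, many of them small compared to a generator.

### 1.2 Related Work

The problem is NP-hard for interval jobs with unit demands and $g=2$ [19]. For interval jobs with unit demands, First Fit is a 4-approximation [8] and the algorithms of [1, 14] are 2-approximations. Ren and Tang [18] obtained ratio 4 for interval jobs with arbitrary demands. With windows, Chang, Khuller and Mukherjee [5] obtained ratio 3 for unit demands, and Khandekar et al. [13] obtained ratio 5 for the general moldable problem.

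The asymptotic results and approximation schemes that we know of all concern interval jobs.

- Kumar and Rudra [14] approach ratio 1 at high average load, for unit demands and fixed $g$.
- Buchbinder et al. [3] obtain cost $\mathrm{OPT}+O(\sqrt{\mathrm{OPT}\cdot T\log\mu})$ for unit demands, where $\mu$ is the ratio of the longest to the shortest processing time. For non-uniform demands their leading factor approaches the harmonic constant $\Pi_\infty\approx1.691$, again with an additive term that grows with $\mu$.
- Chen [6] recently gave a PTAS for interval jobs whose demands take constantly many values, all at least a constant fraction of $g$.

Chen's scheme is the closest earlier work. It is a dynamic program over a hierarchical grid, and it relies on each job belonging to one known cell. A job with a long window may go to many cells, and a moldable job to many levels of the grid.

### 1.3 Our Results

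Our main result applies to the full model of [13], under one assumption on the demands.

**Theorem 1.1** *For every $\varepsilon\in(0,1)$ there is $\delta=\Omega(\varepsilon^8)$ such that the following holds for every fixed $k$. On moldable instances in which the demands larger than $\delta g$ take at most $k$ values, a deterministic polynomial-time algorithm finds a feasible schedule of cost at most $(1+\varepsilon)\mathrm{OPT}+C\cdot T$, where $C$ depends only on $\varepsilon$ and $k$.*

No resource is augmented, and $C$ does not depend on $\mu$ or $g$. The theorem covers any fixed catalogue of demands, together with arbitrary small demands. For unrestricted demands we prove the following.

**Theorem 1.2** *Fix $\varepsilon\in(0,1)$. For moldable instances with arbitrary demands, each of the following can be computed in polynomial time. Here $C$ depends only on $\varepsilon$, and OPT is the optimum of the unrelaxed instance.*

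1. *A schedule on machines of capacity $(1+\varepsilon)g$ that respects all windows and costs at most $(1+\varepsilon)\mathrm{OPT}+C\cdot T$.*
2. *A schedule on machines of capacity $g$ that respects all release times, completes a job $J$ run with processing time $p$ by time $d(J)+\varepsilon p$, and costs at most $(1+\varepsilon)\mathrm{OPT}+C\cdot T\log(2\mu)$.*
3. *A feasible schedule of cost at most $(\Pi_\infty+\varepsilon)\mathrm{OPT}+C\cdot T$.*

In contrast to bin packing, the factor in the third part cannot be lowered to $1+\varepsilon$.

**Theorem 1.3** *There is $\gamma>0$ such that, for every constant $C$, no polynomial-time algorithm always finds a feasible schedule of cost at most $(1+\gamma)\mathrm{OPT}+C\cdot T$, unless P = NP. This holds even for interval jobs with $\mu<6$ and demands larger than $g/5$.*

Thus the hardness of large instances needs three things together: many distinct large demands, exact capacities, and exact due dates.

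**The additive term.** Theorem 1.1 fails without it, unless P = NP. Two jobs of demand $(1-\delta)g$ and small jobs of total demand $2\delta g$, all on one interval, encode Partition.

Let $\mathrm{OPT}_\infty$ be the optimum for $g=\infty$, the span bound of [13]. For interval jobs $T=\mathrm{OPT}_\infty$. If every window is at most $\kappa$ times as long as its job's shortest processing time, then $T\le(2\kappa-1)\mathrm{OPT}_\infty$. In general $T$ may exceed OPT, and our constants are very large, so these theorems do not improve the absolute ratio 5. We do not know whether $T$ can always be replaced by $\mathrm{OPT}_\infty$.

**Techniques.** We solve a linear program over *frames*, which describe the shape of a machine's schedule without naming its jobs. The program chooses times and configurations for all jobs at once. We then sample frames and job positions separately and match the two samples. Matching at each length scale on its own would lose a few machines per scale. We avoid this by letting a job use a vacancy left at a longer scale, so that the errors of all scales are pooled.

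Several ingredients come from earlier work.

- The shifted grid [10] and the removal of short jobs near the ends of long ones follow Chen [6]. Section 2.4 adapts the right-to-left use of linear grouping [7] in [6] from jobs to frames.
- Solving a configuration program through its dual is as in [12].
- Sampling with alteration for small demands is as in [4].
- Reusing sampled positions for other jobs appears in work on throughput maximization [11, 2].
- Theorem 1.3 uses the encoding of three-dimensional matching known from vector packing [20, 17].

**Organization.** Theorems 1.1, 1.2 and 1.3 are proved in Sections 2, 3 and 4.

### 1.4 Preliminaries

In Sections 2 and 3 we scale demands so that $g=1$. We assume that $h=1/\varepsilon$ is a sufficiently large integer, set $\delta=\varepsilon^8$, and prove bounds with $O(\varepsilon)$ in place of $\varepsilon$. The notation $O(\cdot)$ hides absolute constants from here on. The word *constant* allows dependence on $\varepsilon$ and $k$.

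The *span* of a family of intervals is the length of its union. The *work* of a configuration is $p_i(J)R_i(J)$, and $w(J)$ is the least work of a configuration of $J$.

By [13, Theorem 2.1], interval jobs can be scheduled in polynomial time at cost at most their span plus four times their work. Starting each job at its release time, in its configuration of least work, gives the following.

**Observation 1.4** *Any set $\mathcal J'\subseteq\mathcal J$ can be scheduled in polynomial time at cost at most $T+4\sum_{J\in\mathcal J'}w(J)$.*

We say that jobs scheduled in this way are *rejected*.

**Lemma 1.5** *At an extra cost of $\varepsilon\,\mathrm{OPT}$, we may assume that all processing times lie in $[1,hn^2]$ and all windows lie in $[0,4hn^4]$. In particular, $T\ge1$.*

**Proof:** Let $P=\max_J\min_i p_i(J)$, so that $P\le\mathrm{OPT}\le nP$. Delete all configurations longer than $nP$. Each job that has a configuration shorter than $\varepsilon P/n$ is run alone in that configuration. Take $\varepsilon P/n$ as the unit of time.

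Any schedule now has span at most $hn^3$. Shorten to $hn^3+1$ every longer gap between consecutive window endpoints. A schedule is transferred between the two instances, at the same cost, by deleting or inserting time at which all machines are idle inside these gaps. None of these steps increases OPT, $T$ or $\mu$, apart from the change of unit. ∎

## 2 Few Large Demands: Theorem 1.1

### 2.1 Fractional Plans

A configuration is *wide* if its demand exceeds $\delta$, and *narrow* otherwise. Let $\rho_1,\dots,\rho_k$ be the wide demands, and let $\rho_0=\varepsilon^7$. Each configuration has a *type* and a *weight* $\omega_i(J)$:

- a wide configuration of demand $\rho_a$ has type $a$ and weight 1;
- a narrow configuration of demand $R$ has type 0 and weight $R/\rho_0\le\varepsilon$.

**Definition 2.1** *A* slot *is a half-open interval together with a type $a$. Its* size *is $\rho_a$, and its* volume *is its size times its length. Configuration $i$ of $J$* fits *a slot if they have the same type and the slot shares at least $p_i(J)$ time with $I(J)$. A* frame *is a finite list of slots whose total size at any time is at most 1.*

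All sizes are at least $\delta$, so at most $1/\delta$ slots of a frame contain any one time. The total volume of a frame is at most its span.

**Definition 2.2** *A* plan *$\mathcal P$ is a finite list of frames $F$ with multiplicities $y_F>0$, together with numbers $x(J,i,\sigma)\ge0$ for every slot $\sigma$ of every frame and every configuration that fits it. We require*

$$\sum_{J,i}\omega_i(J)\,x(J,i,\sigma)\le y_F\quad\text{for each slot }\sigma\text{ of }F,\qquad x(J):=\sum_{i,\sigma}x(J,i,\sigma)\le1\quad\text{for each }J.$$

*Its cost is*

$$\mathtt{cost}(\mathcal P)=\sum_F y_F\,\mathtt{span}(F)+4\sum_J w(J)\,(1-x(J)).$$

*The plan is* tight *if every slot has an* owner *$(J,i)$ such that the slot lies in $I(J)$, has length $p_i(J)$, and has $x>0$ for no other configuration.*

We call the numbers $x(\cdot,\cdot,\sigma)$ the *contents* of $\sigma$. If $(J,i)$ fits $\sigma$, then $w(J)$ is at most $\omega_i(J)$ times the volume of $\sigma$. This gives the first part of the next observation.

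**Observation 2.1** *Deleting a slot of volume $v$ from a frame $F$ increases the second sum in $\mathtt{cost}(\mathcal P)$ by at most $4y_Fv$. A slot whose interval is enlarged can keep its contents.*

**Lemma 2.2** *There is a tight plan of cost at most $(1+O(\varepsilon))\mathrm{OPT}$.*

**Proof:** We turn each machine of an optimal schedule into a random frame. Each wide job gets a slot on its execution interval. Let $c(t)$ be 1 minus the wide demand on the machine at time $t$.

A narrow job is *cramped* if its execution interval contains a time with $c(t)<\varepsilon$; fix one such time as its witness. Among the cramped jobs running at a time $t$, those with a witness at or before $t$ all run at the latest of these witnesses. Their total demand is therefore below $\varepsilon$. The same holds for those with a later witness. So the cramped jobs of all machines have work at most $2\varepsilon\,\mathrm{OPT}$, and we give them no slots.

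Every other narrow job, of weight $\omega$, independently *proposes* a slot of type 0 on its execution interval with probability $(1-\varepsilon)\omega$. We scan the jobs in a fixed order of nondecreasing start time, and accept a proposal if the result is still a frame.

Suppose that $J$ proposes. Let $X(t)$ be the total size at time $t$ of the proposals that precede it. On the interval of $J$, the function $X$ is nonincreasing, and

$$\mathbb E X(t)\le(1-\varepsilon)c(t)\le c(t)-\varepsilon^2,\qquad \operatorname{Var}X(t)\le\rho_0 .$$

Divide $[\varepsilon,1]$ into at most $2h^2$ ranges of width at most $\varepsilon^2/2$. For each range that $c$ visits during $J$, call the first time of a visit a *test time*.

If the proposal of $J$ is refused, then $X(t)>c(t)-\rho_0$ at some time $t$ during $J$. The test time $t'\le t$ of the range of $c(t)$ then satisfies

$$X(t')>c(t')-\varepsilon^2/2-\rho_0\ge\mathbb E X(t')+\varepsilon^2/4 .$$

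By Chebyshev's inequality and a union bound, this has probability at most $2h^2\cdot16\rho_0/\varepsilon^4=32\varepsilon$. Hence $J$ has a slot with probability between $(1-33\varepsilon)\omega$ and $\omega$.

Let $y_F$ be the probability of the frame $F$, and give the owner of each slot of $F$ the value $x=y_F/\omega$, where $\omega$ is its weight. Then $x(J)=1$ for wide jobs, and $1-33\varepsilon\le x(J)\le1$ for narrow jobs that are not cramped. The span of each frame is at most the busy time of its machine. The total work of the optimal schedule is at most OPT, so the bound follows. ∎

Theorem 1.1 follows from Lemma 2.2 and the next statement, whose proof takes the rest of this section.

**Theorem 2.3** *For fixed $\varepsilon$ and $k$, there are a constant $C$ and a deterministic polynomial-time algorithm whose schedule is feasible and costs at most $(1+O(\varepsilon))\,\mathtt{cost}(\mathcal P)+C\cdot T$ for every tight plan $\mathcal P$.*

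### 2.2 Regular Frames

Put

$$G=h^{10},\qquad D=G/h=h/\delta,\qquad B=G^h,\qquad K=B/\delta .$$

For an offset $o\in\{0,\dots,h-1\}$ and an integer $b\ge-2$, let $\lambda_b=G^{o+hb}$ and $\ell_b=\lambda_{b+1}/D$. Let $b^*$ be the largest $b$ with $\lambda_b\le hn^2$.

A *grid* is given by $o$ and a shift $s\in[0,\ell_{b^*})$ that is a multiple of $\ell_{-2}$. Its *cells of level $b$*, for $-2\le b\le b^*$, are the intervals $[s+j\ell_b,\,s+(j+1)\ell_b)$ with $j$ an integer. We keep the cells of level $b^*$ that meet $[0,4hn^4]$, and the cells inside them. A cell of level $b\ge-1$ consists of $B$ *children*, each of length $\lambda_b/D$. There are polynomially many grids, and each has polynomially many cells.

We describe the slots of one cell by a combinatorial part and a list of times.

**Definition 2.3** *A* pattern *consists of a sequence $1\le c_1\le\dots\le c_m\le B$ and a list of* roles *$(u,v,a)$, where $1\le u<v\le m$, $c_v-c_u\ge D$, and $a$ is a type. Every index in $\{1,\dots,m\}$ must be the $u$ or the $v$ of some role. The* height *of the pattern is the maximum, over $j$, of the total size of the roles with $u\le j<v$. It must be at most 1.*

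*A* layout *in a cell is a pattern together with times $\tau_1\le\dots\le\tau_m$, where $\tau_u$ lies in child number $c_u$. The role $(u,v,a)$ defines the slot $[\tau_u,\tau_v)$ of type $a$. The* hull *of this slot is the union of the children $c_u,\dots,c_v$. The children $c_1,\dots,c_m$ are* marked.

The roles that start in a given child all satisfy $u\le j<v$ for the last index $j$ in that child. So a pattern has at most $K$ roles, and $m\le 2K$. For fixed $k$ the number of patterns is therefore constant. On an unmarked child, the total size of the layout's slots is constant and is determined by the pattern.

**Definition 2.4** *A* regular frame *has a layout, possibly empty, in every cell of level at least $-1$, subject to two conditions.*

- *(R1) A marked child and all its descendants have empty layouts.*
- *(R2) For each nonempty layout, its height plus the total size of the slots of ancestor cells that contain its cell is at most 1.*

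A regular frame is a frame. To see this, apply (R2) at time $t$ to the lowest cell that contains $t$ and has a nonempty layout. By (R1), the slots of its ancestors either contain this cell or miss it.

Let $\mathtt{hull}(F)\ge\mathtt{span}(F)$ be the span of the hulls of the slots of $F$. Both $\mathtt{hull}(F)$ and the conditions (R1), (R2) depend only on the patterns, and not on the times.

A *regular plan* is a plan whose frames are regular for one grid. We define $\mathtt{hcost}(\mathcal P)$ like $\mathtt{cost}(\mathcal P)$, with $\mathtt{hull}(F)$ in place of $\mathtt{span}(F)$.

The *hull volume* of a slot is its size times the length of its hull. A slot contains all children of its hull except possibly the first and the last, so its hull volume is at most twice its volume. Hence

$$\sum_F y_F\cdot(\text{total hull volume of }F)\le2\,\mathtt{hcost}(\mathcal P).\tag{1}$$

Let $\Theta$ be the set of times obtained from a cell boundary or a release time by adding at most $K$ processing times. It has polynomial size.

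**Lemma 2.4** *For every tight plan $\mathcal P$, some grid has a regular plan $\mathcal P'$ with all times in $\Theta$ and $\mathtt{hcost}(\mathcal P')\le(1+O(\varepsilon))\,\mathtt{cost}(\mathcal P)$.*

**Proof:** Choose $o$ and then $s$ uniformly at random. A slot has *level $b$* if its length lies in $[\lambda_b,\lambda_{b+1}/G)$. Delete the slots that have no level. Each slot is deleted with probability $\varepsilon$.

Next delete each slot of level $b$ whose two endpoints are not in one cell of level $b$. Its length is below $\varepsilon\ell_b$, so this has probability at most $2\varepsilon$. Fix a grid for which the deleted volume, weighted by the multiplicities, is at most $3\varepsilon\,\mathtt{cost}(\mathcal P)$.

For each remaining slot $\sigma$, of level $b$, delete from its frame all slots of lower level in the two children that contain the endpoints of $\sigma$. Their volume is at most $2\lambda_b/D=2\varepsilon\delta\lambda_b$, which is at most $2\varepsilon$ times the volume of $\sigma$. By Observation 2.1, all deletions together cost $O(\varepsilon)\,\mathtt{cost}(\mathcal P)$.

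In each frame, the remaining slots of level $b$ in a cell of level $b$ form a layout, whose times are their distinct endpoints. The last deletion ensures (R1), and the capacity constraint at these times gives (R2). A hull extends its slot by at most an $\varepsilon$ fraction of its length on each side. So $\mathtt{hull}(F)$ is at most $1+2\varepsilon$ times the original span.

It remains to move the times into $\Theta$. In each layout, for $j=1,\dots,m$ in turn, let $\tau'_j$ be the largest of the following:

- the left end of child $c_j$, and $\tau'_{j-1}$ if $j>1$;
- $r(J)$, for each role with $u=j$ and owner $(J,i)$;
- $\tau'_u+p_i(J)$, for each role with $v=j$ and owner $(J,i)$.

By induction $\tau'_j\le\tau_j$. So $\tau'_j$ lies in child $c_j$, and we can keep the pattern. Each owner still fits its slot, since it can start at $\tau'_u$. Unwinding the recursion shows that $\tau'_j\in\Theta$. ∎

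### 2.3 The Linear Program

**Lemma 2.5** *For a given grid, a regular plan with times in $\Theta$ and minimum $\mathtt{hcost}$ can be computed in polynomial time.*

**Proof:** Identify equal slots, and let $n_F(\sigma)$ be the number of copies of $\sigma$ in $F$. Consider the following program in nonnegative variables, where $F$ ranges over the regular frames with times in $\Theta$:

$$\begin{aligned}
\min\ &\sum_F\mathtt{hull}(F)\,y_F+4\sum_Jw(J)\,\bar x_J\\
\text{s.t. }&\ \bar x_J+\sum_{i,\sigma}x(J,i,\sigma)=1&&\text{for each job }J,\\
&\sum_{J,i}\omega_i(J)\,x(J,i,\sigma)\le\sum_Fn_F(\sigma)\,y_F&&\text{for each slot }\sigma .
\end{aligned}$$

A plan gives a solution of the same cost. Conversely, a solution gives a plan if we divide each $x(J,i,\sigma)$ among the copies of $\sigma$ in proportion to the multiplicities.

The program has polynomially many constraints. By the ellipsoid method [9], we can find an optimal solution with polynomially many frames if we can separate the dual. Apart from polynomially many explicit constraints, this means maximizing $\sum_\sigma n_F(\sigma)\beta_\sigma-\mathtt{hull}(F)$ for given prices $\beta_\sigma$.

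For a cell $z$, let $\Phi(z,L)$ be the largest contribution of $z$ and its descendants when slots of total size $L$ from ancestor cells contain $z$. Set $\Phi=0$ on level $-2$. On the other levels,

$$\Phi(z,L)=\max_\Lambda\Big(\beta(\Lambda)-\mathbf 1_{L=0}\cdot\mathtt{hull}(\Lambda)+\sum_{z'\text{ unmarked child}}\Phi\big(z',L+\Lambda(z')\big)\Big).$$

Here $\Lambda$ ranges over the layouts in $z$ with times in $\Theta$ and height at most $1-L$. The quantity $\beta(\Lambda)$ is the total price of its slots, $\mathtt{hull}(\Lambda)$ is the span of their hulls, and $\Lambda(z')$ is their total size on $z'$.

The recurrence charges each time once. If $L>0$, then $z$ lies in a hull that is already paid for. If $L=0$, then $z$ meets no hull of an ancestor.

Since $L$ is a sum of at most $1/\delta$ sizes, there are polynomially many states, and each has polynomially many layouts. The required maximum is the sum of $\Phi(z,0)$ over the cells of level $b^*$. ∎

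We solve the program for every grid and keep the best plan. We may assume that $y_F\le n$ for all $F$.

Let $Z$ be the least power of two that is at least 1 and at least the sum of $\mathtt{hull}(F)$ over the frames of this plan. It is polynomially bounded. Round each $y_F$ up to a multiple of $1/Z$, at a total cost of at most $1\le T$. Then split each frame into copies of multiplicity $1/Z$, dividing its contents equally. The result is a regular plan with polynomially many frames, all of multiplicity $1/Z$. We call such a plan *uniform*.

### 2.4 Splicing Layouts

The plan may use many different slots in one cell. We cannot round their endpoints to a fixed grid, because a job may have to start exactly when another one ends. Instead we cut layouts in two and rejoin the pieces.

**Lemma 2.6** *There is a constant $V$ such that a uniform plan can be turned, in polynomial time, into a uniform plan in which the layouts of each cell use at most $V$ distinct slots in total. Its $\mathtt{hcost}$ grows by a factor of at most $1+8\varepsilon$.*

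**Proof:** Fix a cell and a nonempty pattern with $m$ times. Suppose that $N$ frames have this pattern in this cell. Regularity and $\mathtt{hull}(F)$ depend only on patterns, so these frames may receive any layouts with this pattern. Emptying a layout also preserves regularity, and does not increase $\mathtt{hull}(F)$.

For $j=m,m-1,\dots,1$ we do the following. Partition the current layouts into classes according to $(\tau_{j+1},\dots,\tau_m)$. In a class of size $N'$, number the layouts so that $\tau_j^{(1)}\le\dots\le\tau_j^{(N')}$, and let $q=\lfloor\varepsilon N'/m\rfloor$.

If $q=0$, leave the class unchanged. Otherwise replace it by $q$ empty layouts, which take no further part, and $N'-q$ new layouts. New layout number $f$ has the times

$$\tau_1^{(f)},\dots,\tau_{j-1}^{(f)},\ \ \theta_f,\ \ \tau_{j+1},\dots,\tau_m,\qquad\text{where }\theta_f=\tau_j^{(q\lceil f/q\rceil)} .$$

We have $\tau_j^{(f)}\le\theta_f\le\tau_j^{(f+q)}$. So these times are in order and lie in the correct children.

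A role with $u<j$ takes its contents from old layout $f$. Its slot is unchanged, unless $v=j$, in which case its end moves right. A role with $u\ge j$ takes its contents from old layout $f+q$. Its slot is unchanged, unless $u=j$, in which case its start moves left. In both cases the contents still fit. Exactly $q$ copies of each role are deleted.

Over all $m$ steps, at most $\varepsilon N$ copies of each role are deleted. All copies of a role have the same hull volume. Summing over cells and patterns, Observation 2.1 and (1) bound the increase in cost by $8\varepsilon\,\mathtt{hcost}$.

After step $j$, a class has at most $2m/\varepsilon$ values of $\tau_j$. Indeed, it has fewer than $m/\varepsilon$ layouts if $q=0$, and at most $N'/q$ values otherwise. Later steps create no new vectors $(\tau_j,\dots,\tau_m)$. Hence at most $(2m/\varepsilon)^m$ distinct layouts remain for each of the constantly many patterns. ∎

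### 2.5 Rounding

Let $\mathcal P$ be the plan given by Lemma 2.6. In each cell, number the distinct slots of each type with numbers from $\{1,\dots,V\}$. The *color* of a slot is the pair (type, number). There are at most $(k+1)V$ colors. All slots of a color $\chi$ have the same size $\rho_\chi$. All slots of color $\chi$ in a cell $z$ have the same interval, and hence the same hull $H_\chi(z)$.

> **Algorithm Sample_and_Fill**
>
> (i) Open each frame as a machine with probability $1/Z$. Its slots are then *open*.
>
> (ii) Each job $J$ draws the pair $(i,\sigma)$ with probability $x(J,i,\sigma)$, and draws nothing with probability $1-x(J)$. The frame of $\sigma$ need not be open. The job takes configuration $i$, an execution interval inside $\sigma\cap I(J)$, and the color and cell of $\sigma$.
>
> (iii) Process the cells from the highest level down. A job of color $\chi$ and cell $z$ may use any open slot of color $\chi$ that belongs to $z$ or to an ancestor of $z$, and whose hull contains $H_\chi(z)$. It *reserves* its weight in that slot throughout $H_\chi(z)$. Assign the job to any such slot in which the reserved weight stays at most 1 at all times. If there is none, the job *overflows*.
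>
> (iv) *Evict* each job that was assigned to a slot of a proper ancestor, if the job's cell lies in the first or the last child of that slot's hull.
>
> (v) Reject the jobs that drew nothing, overflowed or were evicted. Run every other job on the machine of its assigned slot.

The analysis will only need the random choices to be pairwise independent.

The schedule is feasible. A job that is not rejected runs inside its assigned slot, since that slot either has the interval that the job drew or contains the job's whole cell. The weights running in a slot at any time sum to at most 1, so their demands sum to at most its size.

The main task is to bound the overflow independently of the number of levels. We use an elementary maximal inequality.

**Lemma 2.7** *Let $0\le Y_1\le\dots\le Y_l$ be random variables with $\mathbb EY_l\le M$ and $\operatorname{Var}Y_j\le AM$ for all $j$. If $1/\eta$ is a positive integer, then*

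$$\mathbb E\max_j|Y_j-\mathbb EY_j|\le2\eta M+4A/\eta^3 .$$

**Proof:** Assume $M>0$, and group the indices by the value of $\lfloor\mathbb EY_j/(\eta M)\rfloor$. This gives at most $2/\eta$ runs of consecutive indices. By monotonicity, $|Y_j-\mathbb EY_j|$ is at most $\eta M$ plus the larger of the deviations at the two ends of the run of $j$. Each such deviation has expectation at most $\sqrt{AM}$. So the left-hand side is at most $\eta M+(4/\eta)\sqrt{AM}$, and the second term is at most $\eta M+4A/\eta^3$. ∎

**Lemma 2.8** *The expected work of the jobs that overflow is at most $10\varepsilon\,\mathtt{hcost}(\mathcal P)+C_1T$, for a constant $C_1$.*

**Proof:** Fix a color $\chi$ and a time $t$. Let $z_1\supset z_2\supset\dots\supset z_l$ be the cells whose hull of color $\chi$ contains $t$. For $j\le l$, let

- $X_j$ be the total weight of the jobs with color $\chi$ and a cell among $z_1,\dots,z_j$;
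- $Y_j$ be the number of open slots of color $\chi$ that belong to these cells.

The constraints of the plan give $\mathbb EX_j\le\mathbb EY_j$. Put $M_\chi(t)=\mathbb EY_l$. Let $W_\chi(t)$ be the total weight of the jobs counted in $X_l$ that overflow. Both are zero if $l=0$.

A hull is a union of children. So the hull of a proper ancestor of $z_j$ either contains $z_j$, and hence $t$, or is disjoint from $z_j$. It follows that the jobs of $z_j$ may use exactly the $Y_j$ slots counted above. Also, while $z_j$ is processed, every reservation in these slots that meets $H_\chi(z_j)$ covers all of it, and was made by a job counted in $X_j$.

Suppose that $W_\chi(t)>0$, and let $j$ be the last index such that a job of color $\chi$ and cell $z_j$ overflows. The weights of one color are either all equal to 1 or all at most $\varepsilon$. So each of the $Y_j$ slots then holds reserved weight more than $1-\varepsilon$ at time $t$, and $W_\chi(t)\le X_j-(1-\varepsilon)Y_j$. In all cases, therefore,

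$$W_\chi(t)\le\varepsilon Y_l+\max_j|X_j-\mathbb EX_j|+\max_j|Y_j-\mathbb EY_j| .\tag{2}$$

A job contributes at most 1 to $X_j$. A frame contributes at most $2K$ to $Y_j$, for the following reason. At most $1/\delta$ of its slots contain $t$. Any other slot whose hull contains $t$ has $t$ in a marked child of its cell, and by (R1) all these slots belong to one layout.

By pairwise independence, $X_j$ and $Y_j$ have variance at most $2K\,M_\chi(t)$. Lemma 2.7 with $\eta=\varepsilon$ now gives

$$\mathbb EW_\chi(t)\le5\varepsilon M_\chi(t)+16Kh^3 .$$

The execution interval of a job lies both in its hull and in $U=\bigcup_JI(J)$. Hence the overflowing work is at most $\sum_\chi\rho_\chi\int_UW_\chi(t)\,dt$. The sum $\sum_\chi\rho_\chi\int M_\chi(t)\,dt$ equals the left-hand side of (1). The lemma follows with $C_1=16Kh^3(k+1)V$. ∎

**Proof of Theorem 2.3:** The opened machines have expected busy time at most $\sum_Fy_F\,\mathtt{hull}(F)$. By Observation 1.4, the rejected jobs cost at most $T$ plus four times the sum of their values $w(J)$. The expected contribution of the jobs that drew nothing is the second sum in $\mathtt{hcost}(\mathcal P)$.

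The jobs evicted from a slot run inside two children of its hull, with total weight at most 1 at any time. Their work is therefore at most a $2/D$ fraction of the slot's hull volume. By (1), the expected evicted work is $O(\varepsilon)\,\mathtt{hcost}(\mathcal P)$.

Together with Lemma 2.8, this bounds the expected cost by

$$(1+O(\varepsilon))\,\mathtt{hcost}(\mathcal P)+(4C_1+1)\,T .$$

By Lemmas 2.4–2.6, $\mathtt{hcost}(\mathcal P)$ is at most $1+O(\varepsilon)$ times the cost of any tight plan, plus $O(T)$.

To derandomize, choose a polynomially bounded power of two $Z'\ge Z$ that exceeds the number of frames and jobs. Take it large enough that rounding every $x(J,i,\sigma)$ down to a multiple of $1/Z'$ costs at most 1, and do this rounding. Give each frame and each job its own element $\xi$ of the field with $Z'$ elements. Let its choice be determined by $\alpha\xi+\alpha'$, where $\alpha,\alpha'$ are uniformly random field elements. These values are uniform and pairwise independent. We try all pairs $(\alpha,\alpha')$ and output the cheapest schedule. ∎

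## 3 Arbitrary Demands: Theorem 1.2

### 3.1 Larger Machines

Round each demand above $\delta$ down to the nearest number $\delta(1+\varepsilon)^j$ with $j\ge0$ an integer. This does not increase OPT, and it leaves a number of wide demands that depends only on $\varepsilon$. Apply Theorem 1.1. Restoring the demands increases the load of each machine by a factor of at most $1+\varepsilon$. This proves part 1. ∎

### 3.2 Slightly Late Jobs

We keep all demands exact, so $k$ may be as large as the input. In this subsection, constants depend only on $\varepsilon$. Configuration $i$ of $J$ now fits a slot of its type if the slot shares at least $p_i(J)$ time with $[r(J),\,d(J)+\varepsilon p_i(J))$. The union $U'$ of these extended windows has length at most $2T$.

Lemma 1.5 still applies. A late job runs continuously across its due date, so inserting idle time does not make it later. Lemma 2.2 does not depend on $k$. In Lemma 2.5 the number of layouts and states remains polynomial for any $k$. We replace Lemma 2.4 and the rounding, and we omit the splicing.

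Call a level $b$ *used* if $[\lambda_b,\lambda_{b+1}/G)$ contains a processing time. There are $O(\log(2\mu))$ used levels. The *fine points* of a cell of level $b$ are the points whose distance from its left end is a multiple of $\varphi_b=\ell_{b-1}/(2K+1)$. Each cell has a constant number of fine points.

**Lemma 3.1** *With the extended windows, some grid has a regular plan of $\mathtt{hcost}$ at most $(1+O(\varepsilon))\mathrm{OPT}$ in which all nonempty layouts are on used levels and have fine points as their times.*

**Proof:** Start with the tight plan of Lemma 2.2. Make the deletions in the proof of Lemma 2.4, with two additions. Before fixing the grid, also delete each slot that ends in the last child of its cell; this has probability $1/B$. When clearing the child that contains an endpoint, also clear the next child. The loss is still $O(\varepsilon)\mathrm{OPT}$.

In each layout of level $b$, round $\tau_j$ up to a fine point and then add $j\varphi_b$. The times stay in order. No slot gets shorter, since $v-u\ge1$ compensates for the rounding.

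Each time moves right by less than the length $\ell_{b-1}$ of a child. So it stays in a cleared child, and the total size on every child that was not cleared is unchanged. The frames are therefore regular. Each hull extends the original slot by at most two children on each side.

An owner that starts at the new start of its slot is delayed by less than $\ell_{b-1}=\lambda_b/D\le\varepsilon p_i(J)$. So it still fits. ∎

By the proof of Lemma 2.5 we compute the best plan of this kind, and we make it uniform. We then perform steps (i) and (ii) of Sample_and_Fill, with the extended windows. We treat separately each cell and each interval $Q$ between two of its fine points. The jobs that drew a slot with interval $Q$ in this cell are assigned only to open slots with interval $Q$ in this cell.

*Narrow jobs* are packed greedily into the slots of type 0. Let $M_0$ be the expected number of these slots. The argument for (2), with $l=1$, bounds the expected overflowing weight by $5\varepsilon M_0$ plus a constant.

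*Wide jobs* are taken in order of nonincreasing demand. Each occupies any free wide slot that is large enough, and overflows if there is none. Let $X_j$ and $Y_j$ count the wide jobs and the open wide slots whose type is among the $j$ largest. Then $\mathbb EX_j\le\mathbb EY_j\le M_1$, where $M_1$ is the expected number of open wide slots.

Suppose that the last job to overflow has the $j$th largest type. At that moment all $Y_j$ slots hold jobs counted in $X_j$, so at most $X_j-Y_j$ jobs overflow in total. Apply Lemma 2.7 to both sequences with $A=K$ and $\eta=\varepsilon\delta$. The expected number of overflowing wide jobs is at most $4\varepsilon\delta M_1$ plus a constant.

The open slots with interval $Q$ have expected volume at least $(\rho_0M_0+\delta M_1)\,\mathtt{len}(Q)$. So the expected overflowing work for $Q$ is at most $5\varepsilon$ times this expected volume, plus a constant times $\mathtt{len}(Q\cap U')$.

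Each time lies in a constant number of intervals $Q$ per used level. The total expected overflowing work is thus $O(\varepsilon)\,\mathtt{hcost}$ plus a constant times $T\log(2\mu)$. We reject the overflowing jobs and the jobs that drew nothing, and derandomize as before. This proves part 2. ∎

### 3.3 No Relaxation

We use the harmonic inequality [15]: positive numbers $R_1,R_2,\dots$ with sum at most 1 satisfy $\sum_j1/\lfloor1/R_j\rfloor\le\Pi_\infty$.

After applying Lemma 1.5, round each wide demand $R$ up to $1/\lfloor1/R\rfloor$. This leaves at most $1/\delta$ wide demands. We build a tight plan for the rounded instance from an optimal schedule of the original one. Consider a job that runs there with demand $R$.

- If the job is wide, take a frame with $\lfloor1/R\rfloor$ slots on its execution interval, with multiplicity $1/\lfloor1/R\rfloor$.
- If the job is narrow, take a frame with $1/\rho_0$ slots of type 0 on its execution interval, with multiplicity $R\le1/\lfloor1/R\rfloor$.

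Dividing the job equally among these slots satisfies the constraints with $x(J)=1$. We apply the harmonic inequality to each machine of the optimal schedule at each time, and find that the plan costs at most $\Pi_\infty\mathrm{OPT}$. Theorem 2.3 now gives a schedule for the rounded instance, which is also feasible for the original one. This proves part 3. ∎

## 4 Hardness for Interval Jobs: Theorem 1.3

An instance of three-dimensional matching has disjoint sets $E_1,E_2,E_3$ of $q$ elements each, and a set $E_4\subseteq E_1\times E_2\times E_3$ of $m$ triples. Petrank [16] showed that there are constants $\Delta$ and $\alpha\in(0,1)$ for which the following is NP-hard. Given an instance in which each element lies in at most $\Delta$ triples, decide whether it has $q$ disjoint triples or at most $(1-\alpha)q$ disjoint triples. We may assume that $q\le m\le\Delta q$.

**The construction.** Let $\gamma_0=\alpha/(60000\Delta)$ and $\theta=\gamma_0/8$. For $c=1,2,3$, number the elements of $E_c$ from $0$ to $q-1$, and give element number $j$ the value $\nu=\theta jq^{c-1}/q^3$. The value of a triple is the sum of the values of its elements. All values lie in $[0,\theta)$. Three elements, one from each set, are determined by the sum of their values.

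Set $g=4000$ and $(A_1,A_2,A_3,A_4)=(1001,1005,1025,969)$. Each $e\in E_c$ gives two interval jobs of *class* $c$ and *base* $A_c$:

| | first job | its demand | second job | its demand |
|---|---|---|---|---|
| $c=1,2,3$ | $[0,\ c-\nu(e))$ | $A_c+\nu(e)$ | $[c-\nu(e),\ 5)$ | $A_c-\nu(e)$ |
| $c=4$ | $[0,\ 4+\nu(e))$ | $A_4-\nu(e)$ | $[4+\nu(e),\ 5)$ | $A_4+\nu(e)$ |

We add $m-q$ *dummy* jobs on $[0,5)$, each with base $3031$ and demand $3031-\theta$. Then $T=5$, $\mu<6$, and all demands exceed $g/5$. In particular, a machine runs at most four jobs at a time.

**Lemma 4.1** *If there are $q$ disjoint triples, then $\mathrm{OPT}\le5m$.*

**Proof:** For each triple $e$ of the matching, put its two jobs and the six jobs of its elements on one machine. The two jobs of each class are consecutive. Before time $4+\nu(e)$, the load is at most $(3031+\nu(e))+(969-\nu(e))=4000$. From then on it is exactly $4000$. The two jobs of each other triple share a machine with one dummy. ∎

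**Lemma 4.2** *If there are at most $(1-\alpha)q$ disjoint triples, then $\mathrm{OPT}\ge(1+\gamma_0/2)\,5m$.*

**Proof:** For $j=1,\dots,5$, let *period* $j$ be $[j-1+\theta,\ j-\theta)$. A first job of class $c$ contains periods $1,\dots,c$ and misses the others. A second job of class $c$ contains periods $c+1,\dots,5$ and misses the others. In each period, the bases of all running jobs sum to $4000m$.

Fix a schedule. The bases on one machine in one period sum to an integer that is at most $4000+4\theta$, and hence at most $4000$. Call the pair (machine, period) *full* if the sum equals $4000$.

A full pair holds either a dummy and a job of class 4, or one job of each class. The case with a dummy is immediate. Without a dummy there must be four jobs, and the only way to write 0 as a sum of four numbers from $\{1,5,25,-31\}$ uses each of them once.

Let $N$ be the number of busy pairs, and let $N'$ be the number of those that are not full. Then $20000m\le4000N-N'$, so

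$$N\ge5m+N'/4000 .\tag{3}$$

Call a machine *good* if it has a first job of class 1 and all its busy periods are full. In period 1, a good machine runs the first jobs of some $e_1,\dots,e_4$, with $e_c\in E_c$. From period $c$ to period $c+1$, three of its jobs continue, so the job of class $c$ must be replaced by the second job of some $e'_c\in E_c$.

The two jobs of class $c$ cannot overlap, since five jobs would then run at once. Hence $\nu(e'_c)\le\nu(e_c)$ for $c\le3$, and $\nu(e_4)\le\nu(e'_4)$. Combining these with the capacity constraints in periods 1 and 5, we get

$$\sum_{c\le3}\nu(e_c)\ \le\ \nu(e_4)\ \le\ \nu(e'_4)\ \le\ \sum_{c\le3}\nu(e'_c)\ \le\ \sum_{c\le3}\nu(e_c).$$

So equality holds throughout, and $e_4=(e_1,e_2,e_3)$.

Different machines have different first jobs, so the good machines define disjoint triples. There are therefore at most $(1-\alpha)q$ good machines, each with exactly one first job of class 1. At least $\alpha q$ such jobs lie on other machines, at most three on each. Each of those machines has a busy period that is not full, so $N'\ge\alpha q/3$.

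By (3) and $m\le\Delta q$, we have $N\ge(1+\gamma_0)\,5m$. The schedule costs at least $(1-2\theta)N\ge(1+\gamma_0/2)\,5m$. ∎

**Proof of Theorem 1.3:** Let $\gamma=\gamma_0/4$. If $m>C/\gamma$, then $(1+\gamma)5m+5C<(1+\gamma_0/2)\,5m$. An algorithm with the stated guarantee would then distinguish the cases of Lemmas 4.1 and 4.2. Instances with $m\le C/\gamma$ can be solved by enumeration. ∎
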